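# Sharp Limits on the Number of Covariates for the Synthetic Control Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what covariates do to the standard synthetic control estimator, in which predictor weights are chosen to fit the pre-treatment outcomes. We use a linear factor model with $r$ factors and $q$ valid time-varying covariates, each averaged over $T_0$ periods. First, we give a finite-sample bias bound that holds for all predictor weights and is sharp within a factor of two. For random covariates, the largest attainable bias has exact order $\min\{1,q^r/\sqrt{T_0}\}$, although every covariate is valid. Second, for a fixed donor pool we find the limit of the estimator at every polynomial growth rate of $q$, apart from the transition points. If $q^r\ll\sqrt{T_0}$, it converges to the minimum-variance unbiased weights. Beyond this point, the covariates only restrict how many donors a biased synthetic control can use. When $q=T_0^{\gamma/2}$, that number is $\lceil (r-1)/(1-\gamma)\rceil$, plus one for each invalid covariate. If $q\gg\sqrt{T_0}$, the covariates have no effect in the limit. Finally, we give a two-step selection rule whose bias is of order $T_0^{-1/2}$ however fast $q$ grows, provided that a clear majority of the covariates is valid.

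**Keywords:** synthetic control method, covariate selection, predictor weights, factor model, phase transition.

**JEL Codes:** C13, C21, C23

## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al. (2010) estimates the counterfactual of a treated unit by a weighted average of untreated units. In its standard form it solves a nested problem. The donor weights match a list of predictors in a norm given by a diagonal matrix $V$, and $V$ is chosen so that the resulting weights fit the pre-treatment outcomes. Thus the data decide how much each covariate counts.

To fix ideas, suppose that we observe units $j=1,\dots,J$, and that only unit 1 is treated, after period $T_0$. Untreated outcomes follow the linear factor model

$$Y_{jt}(0)=a_t+\phi_t^\top m_j+\epsilon_{jt},\qquad m_j\in\mathbb R^r. \tag{1}$$

For donor weights $w$ that sum to one, the error in the estimated treatment effect is

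$$\widehat\tau_{1t}-\tau_{1t}=\phi_t^\top\beta(w)+\epsilon_{1t}-\sum_{j=2}^Jw_j\epsilon_{jt},\qquad \beta(w)=m_1-\sum_{j=2}^Jw_jm_j. \tag{2}$$

We call $\beta(w)$ the *bias* of $w$. Ferman and Pinto (2021) show that weights fitted to the outcomes alone generally stay biased as $T_0\to\infty$. Covariates that load on $m_j$ are the natural remedy.

Park and Yoon (2026) ask which covariates should be included. They call a time-varying covariate *valid* if the outcome's weights also reproduce it, and they select valid covariates by a group square-root LASSO. They also suggest, informally, that too many covariates can raise the bias and that selection should not be left to $V$. This raises three questions. Does the standard estimator remove the bias if all its covariates are valid? How many covariates are too many? What harm does an invalid covariate do?

Earlier work does not settle them.

- Abadie et al. (2010) and Botosaru and Ferman (2019) bound the bias under a perfect outcome fit.
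- Ferman and Pinto (2021, Appendix A.5) consider fixed lists of predictors. Vives-i-Bastida (2022) proves selection consistency for a penalized $V$ with a fixed number of predictors.
- Kaul et al. (2022) and Ferman et al. (2020) show that covariates become irrelevant when all, or increasingly many, *lagged outcomes* are predictors.
- Sun et al. (2023) and Tian et al. (2023) find that additional series reduce the bias when their relative importance is fixed in advance.

The closest work is Abadie and Shang (2026). They write the nested estimator as the best outcome fit over an *attainable set* of donor weights, characterize this set for given data, and interpret it as a regularizer.

We determine how large the attainable set is under the factor model. With $q$ valid covariates, the largest bias in it has exact order $\min\{1,q^r/\sqrt{T_0}\}$. Our main result identifies the limit of the whole set, which passes through a sequence of phase transitions. Every unbiased weight vector is in the limit. After the first transition, a biased weight vector is in the limit if and only if it uses few enough donors. The size of its bias does not matter, and neither does the distribution of the covariates. To our knowledge, this is the first limit theory for the nested estimator with a growing number of covariates. It requires neither Gaussian noise nor $q<T_0$, the two restrictions that Park and Yoon (2026) leave for future work.

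Some of our tools have a history. Gilstein and Leamer (1983) describe the set of weighted least squares estimates. Stewart (1989) bounds this set, without constraints, by a condition number, which Todd et al. (2001) study for random matrices. Our Theorem 1 is an analogue of that bound for noisy regressors on the simplex. Our selection rule adapts the least-median principle of Rousseeuw (1984).

Section 2.1 sets up the model, and Section 2.2 bounds the bias. Section 2.3 gives the phase transitions, and Section 2.4 gives the selection rule. Section 3 concludes. All proofs are in the Appendix.

## 2 Models

### 2.1 The settings

Let $p=J-1$, and let $\Delta\subset\mathbb R^p$ be the unit simplex. Let $M$ be the $p\times r$ matrix with rows $(m_1-m_j)^\top$, so that $\beta(w)=M^\top w$. Define

$$\mathcal W_0=\{w\in\Delta:\beta(w)=0\},\qquad \Delta_h=\{w\in\Delta: w\text{ has at most }h\text{ nonzero entries}\}.$$

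These are the unbiased weights and the weights that use at most $h$ donors. Unmarked norms are Euclidean or operator norms, and $\mathbf 1$ is a vector of ones.

**Assumption 1** (Overlap Condition)**.** *The set $\{M^\top w:w\in\Delta\}$ contains the closed ball of radius $\varrho>0$ around the origin.*

A *valid* covariate follows a factor model with the loadings of the outcome:
$$X^k_{jt}=a^k_t+f_{kt}^\top m_j+\epsilon^k_{jt}.$$
Every $w\in\mathcal W_0$ reproduces it up to noise. This is the factor-model form of Condition 1b in Park and Yoon (2026).

As is usual in applications, the predictor is the pre-treatment average $\bar X^k_j$. Its vector of gaps $z_k=(\bar X^k_1-\bar X^k_j)_{j=2}^J$ satisfies

$$z_k=Mf_k+\sigma e_k,\qquad \sigma=T_0^{-1/2},\qquad k=1,\dots,q, \tag{3}$$

where $f_k$ is the average of $f_{kt}$ and $e_k$ is the standardized noise.

There may also be $s$ *invalid* predictors, which need not satisfy (3). Their gap vectors $z_{q+1},\dots,z_{q+s}$ are the columns of a matrix $\widehat A$. For every predictor, the imbalance under weights $w$ is $z_k^\top w$.

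Following Abadie and Shang (2026, equations (4) and (5)), define the attainable set and the nested estimator by

$$\mathcal W=\operatorname{cl}\bigcup_{v_1,\dots,v_{q+s}>0}\ \arg\min_{w\in\Delta}\sum_kv_k(z_k^\top w)^2, \tag{4}$$

$$\widehat w\in\arg\min_{w\in\mathcal W}\widehat L(w),\qquad \widehat L(w)=\frac1{T_0}\sum_{t\le T_0}\Big(Y_{1t}-\sum_{j=2}^Jw_jY_{jt}\Big)^2. \tag{5}$$

Here $v_k$ is the $k$-th diagonal entry of $V$. The largest attainable bias is $B=\max_{w\in\mathcal W}\|\beta(w)\|$.

### 2.2 Bias with Valid Covariates

We begin with a deterministic result. Let $q\ge r$, and let $E_k>0$ satisfy $\|e_k\|_\infty\le E_k$. Define

$$\kappa=\min\Big\{\Big\|\sum_{k\le q}u_kf_k\Big\|:\ \sum_{k\le q}|u_k|E_k=1,\ u\text{ has at most }r\text{ nonzero entries}\Big\}. \tag{6}$$

Thus $\kappa$ measures how close the *worst* $r$ covariates are to linear dependence.

**Theorem 1** (Finite-Sample Bias Bound)**.** *Suppose that Assumption 1 holds, $s=0$ and $\kappa>0$. Then, for all $J$, $q$ and $T_0$:*

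1. *$\min\{B,\varrho\}\le 2\sigma/\kappa$.*
2. *For the same $M$ and $f_1,\dots,f_q$, there are noise vectors with $\|e_k\|_\infty\le E_k$ for which $B\ge\min\{\sigma/\kappa,\varrho\}$.*

Appendix A contains the proof. The bound needs no perfect fit, and it covers every rule for choosing positive predictor weights. Adding a covariate can only lower $\kappa$. To find out how quickly, we let the covariates be random. Limits are taken as $T_0\to\infty$, with $J$, $r$ and $M$ fixed.

**Assumption 2** (Covariate Distribution)**.** *We have $q\to\infty$. The vectors $(f_k,e_k)$, $k\le q$, are i.i.d. with a density on $\mathbb R^{r+p}$ that may depend on $T_0$. Uniformly in $T_0$, this density is at most $C_0e^{-\|x\|/C_0}$ and is bounded away from zero on each compact set.*

The noise may be non-Gaussian, heteroskedastic, correlated across units, and dependent on $f_k$. The covariates may depend on the outcomes in any way. We write $X\asymp_p a$ if both $X/a$ and $a/X$ are $O_p(1)$.

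**Theorem 2** (Exact Order of the Bias)**.** *Under Assumptions 1 and 2, with $s=0$,*

$$B\asymp_p\min\Big\{1,\frac{q^r}{\sqrt{T_0}}\Big\}.$$

Appendix B contains the proof.

*Remark 1* (**Why valid covariates do harm**). There are of order $q^r$ sets of $r$ covariates. In one of them, the vectors $f_k$ are within about $q^{-r}$ of linear dependence. A linear combination of these covariates is then almost pure noise. By putting heavy weight on them, $V$ forces the synthetic control to match that noise.

With equal predictor weights the bias is $O_p(\sigma)$, as one sees by comparing the inner objective with its value at a point of $\mathcal W_0$. The factor $q^r$ is therefore due to the search over $V$. ◊

### 2.3 Phase Transitions

We now allow invalid covariates and describe the whole attainable set.

**Assumption 3** (Invalid Covariates)**.** *The number $s$ is fixed, and $\widehat A=A+O_p(\sigma)$ for a fixed matrix $A$ with columns $A_1,\dots,A_s$.*

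If the valid covariates had no noise, they could impose any quadratic penalty on $\beta(w)$. The corresponding set of weights is

$$\mathcal P(M,A)=\operatorname{cl}\bigcup_{Q\succ0,\ v_1,\dots,v_s>0}\ \arg\min_{w\in\Delta}\Big\{w^\top MQM^\top w+\sum_{i\le s}v_i(A_i^\top w)^2\Big\}. \tag{7}$$

If some unbiased weight vector satisfies $A^\top w=0$, then $\mathcal P(M,A)\subseteq\mathcal W_0$. This includes the case $s=0$.

**Theorem 3** (Limit of the Attainable Set)**.** *Suppose that Assumptions 1–3 hold and that $(M,A)$ lies outside a fixed Lebesgue null set. Then $\mathcal W$ converges in probability, in Hausdorff distance, to the following set $\mathcal W_\infty$.*

1. *If $q^r/\sqrt{T_0}\to0$, then $\mathcal W_\infty=\mathcal W_0\cup\mathcal P(M,A)$.*
2. *If $q=T_0^{\gamma/2+o(1)}$, where $1/r<\gamma<1$ and $(r-1)/(1-\gamma)$ is not an integer, then*
$$\mathcal W_\infty=\mathcal W_0\cup\Delta_h,\qquad h=s+\Big\lceil\frac{r-1}{1-\gamma}\Big\rceil. \tag{8}$$
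*Moreover, for each $\varepsilon>0$, with probability tending to one, every $w\in\mathcal W$ with $\|\beta(w)\|>\varepsilon$ uses at most $h$ donors.*
3. *If $q/\sqrt{T_0}\to\infty$, then $\mathcal W_\infty=\Delta$.*

Appendix C contains the proof. For example, with three factors, no invalid covariates and $q=T_0^a$, the phases are as follows.

| Range of $a$ | Biased weights in the limit set |
|---|---|
| $(0,\,1/6)$ | none |
| $(1/6,\,1/4)$ | all with at most 4 donors |
| $(1/4,\,3/10)$ | all with at most 5 donors |
| $(3/10,\,1/3)$ | all with at most 6 donors |
| $\vdots$ | $\vdots$ |
| above $1/2$ | all |

*Remark 2* (**Interpretation of the count**). The expected number of sets of $r-1+\ell$ vectors $f_k$ lying within $\sigma$ of a common hyperplane through the origin is roughly $q^{r-1+\ell}\sigma^\ell$. Such a set yields $\ell$ linear combinations that are pure noise. Each combination acts like one more invalid covariate, and each invalid covariate frees one more donor. ◊

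To pass from the set to the estimator, let $y_t=(Y_{1t}-Y_{jt})_{j=2}^J$.

**Assumption 4** (Outcome Moments)**.** *$T_0^{-1}\sum_{t\le T_0}y_ty_t^\top\to_p H=M\Lambda M^\top+\Omega$, where $\Lambda\succeq0$ and $\Omega\succ0$.*

Here $\Lambda$ is the second moment of the factors, and $\Omega$ is the covariance of the gaps in $\epsilon_{jt}$. Put $L(w)=w^\top Hw$, and define

$$\bar w=\arg\min_{w\in\Delta}L(w),\qquad w^*=\arg\min_{w\in\mathcal W_0}w^\top\Omega w.$$

The vector $\bar w$ is the generally biased limit of the outcome-only estimator in Ferman and Pinto (2021). The vector $w^*$ minimizes the variance of (2) among unbiased weights.

**Corollary 1** (Limit of the Nested Estimator)**.** *Suppose that Assumptions 1–4 hold and that $(M,A)$ is as in Theorem 3.*

1. *In each case of Theorem 3, the distance from $\widehat w$ to $\arg\min_{\mathcal W_\infty}L$ tends to zero in probability.*
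2. *If $s=0$ and $q^r/\sqrt{T_0}\to0$, then $\widehat w\to_p w^*$.*
3. *We have $\widehat w\to_p\bar w$ if $q/\sqrt{T_0}\to\infty$. The same holds if $q^r/\sqrt{T_0}\to\infty$ and $\bar w\in\Delta_{r+s+1}$.*
4. *Let $s=0$ and $J=r+2$, so that the unbiased weights are unique. If $\bar w\ne w^*$, then*
$$\|\widehat w-w^*\|\asymp_p\min\{1,q^r/\sqrt{T_0}\}.$$

Appendix D contains the proof. Part 2 justifies the standard estimator: with few valid covariates it removes the Ferman–Pinto bias and attains the smallest variance among unbiased weights. Parts 3 and 4 show that even perfect selection of the valid covariates does not prevent inconsistency, if $V$ is then fitted to the outcomes.

*Remark 3.* The threshold in part 2 is sharp for every $J$. Take any biased $y\in\Delta_{r+1}$, and set $H=(I-y\mathbf 1^\top)^\top(I-y\mathbf 1^\top)+\mathbf 1\mathbf 1^\top$. This matrix is positive definite, so it has the form in Assumption 4 with a small $\Lambda\succ 0$. It gives $\bar w=y$, and part 3 applies. ◊

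### 2.4 Two-step Covariate Selection

Theorem 1 suggests that selection should aim at a small set of predictors that spans the loadings. For a set $S$ of predictors, let $D(S)$ be the median of the $q+s$ numbers
$$\operatorname{dist}\big(z_k,\operatorname{span}\{z_i:i\in S\}\big),$$
defined as the $\lceil(q+s)/2\rceil$-th smallest.

*First stage.* Let $\widehat r$ be the smallest size of a set $S$ with $D(S)\le T_0^{-1/4}$. Let $\widehat S$ minimize $D$ among sets of that size.

*Second stage.* Compute (4) and (5) with the predictors in $\widehat S$ only. Call the results $\mathcal W^{\rm Post}$ and $\widehat w^{\rm Post}$.

**Theorem 4** (Bias after Selection)**.** *Suppose that Assumptions 1 and 2 hold and that $s\le(1-\delta)q$ for a fixed $\delta>0$. The invalid predictors may be arbitrary and may depend on the valid ones. There is a constant $C$ such that, with probability tending to one, $\widehat r=r$ and the Hausdorff distance between $\mathcal W^{\rm Post}$ and $\mathcal W_0$ is at most $CT_0^{-1/2}$. In particular, $\beta(\widehat w^{\rm Post})=O_p(T_0^{-1/2})$. Under Assumption 4, $\widehat w^{\rm Post}\to_p w^*$.*

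Appendix E contains the proof. There is no upper bound on $q$, and no beta-min or irrepresentable condition. The rule may select an invalid predictor, but only if the selected span is still close to that of the loadings.

## 3 Conclusion

We have derived the large-sample behavior of the synthetic control estimator with data-driven predictor weights. With $o(T_0^{1/(2r)})$ covariates, all valid, it converges to the best unbiased weights. With more, it admits every biased weight vector on a number of donors that we determine exactly. With many more than $\sqrt{T_0}$, it has the same limit as the estimator without covariates. Selecting a small spanning set of predictors avoids this loss.

Three limitations remain. First, apart from Theorem 1, the results hold the donor pool and the number of factors fixed. The constants depend on both, so the exponents should not be read as finite-sample cutoffs. Second, we have not described the limit at the transition points. Third, the results concern the global solution of (5). A numerical search may stop elsewhere in $\mathcal W$, and then only our upper bounds apply.

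# Appendix

Constants $c$ and $C$ do not depend on $T_0$ and may change from line to line. "With high probability" means with probability tending to one. The vectors $\iota_1,\iota_2,\dots$ are coordinate vectors.

An *inner solution* is a minimizer in (4) for positive weights $v$. Inner solutions are dense in $\mathcal W$, so it suffices to prove upper bounds for them.

## A Proof of Theorem 1

We first record two lemmas that are used throughout.

**Lemma 1.**

*(a) Let $w$ be an inner solution, and put $u_k=v_kz_k^\top w$ and $\lambda=\sum_k|u_k||z_k^\top w|$. Then $\sum_ku_kz_k\ge\lambda\mathbf 1$ coordinatewise, with equality on the support of $w$.*

*(b) Suppose that the set $\{w\in\Delta:z_k^\top w=0\text{ for }k\in S\}$ is nonempty, and let $v_k\ge0$ for $k\notin S$. Then $\mathcal W$ contains a minimizer of $\sum_{k\notin S}v_k(z_k^\top w)^2$ over this set.*

*(c) Suppose that $K_0^\top\Delta$ contains the ball of radius $\varrho$ around the origin, and that $\|K-K_0\|\le\varrho/2$. Then $\Delta(K)=\{w\in\Delta:K^\top w=0\}$ is nonempty, and*
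$$\operatorname{dist}(w,\Delta(K))\le4\|K^\top w\|/\varrho\quad\text{for all }w\in\Delta.$$
*If a quadratic form $Q_0$ has the unique minimizer $y$ on $\Delta(K_0)$, then all minimizers of a quadratic form $Q$ on $\Delta(K)$ tend to $y$ as $(K,Q)\to(K_0,Q_0)$. The case of no constraints is included.*

*Proof.* (a) The first-order condition is $(\sum_k u_kz_k)^\top(w'-w)\ge0$ for all $w'\in\Delta$, and $(\sum_k u_kz_k)^\top w=\lambda$.

(b) Use weight $n$ on $S$ and weight $v_k+1/n$ elsewhere. The minimum of this objective is at most the constrained minimum plus $O(1/n)$. Hence any limit point of the inner solutions, as $n\to\infty$, is feasible and optimal for the constrained problem.

(c) Comparing support functions shows that $K^\top\Delta$ contains the ball of radius $\varrho/2$. Given $w$ with $K^\top w\neq0$, choose $w'\in\Delta$ with $K^\top w'=-(\varrho/2)K^\top w/\|K^\top w\|$. A convex combination of $w$ and $w'$, with weight at most $2\|K^\top w\|/\varrho$ on $w'$, lies in $\Delta(K)$. This gives the distance bound.

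In particular, $\operatorname{dist}(y,\Delta(K))\to0$. So every limit point of the minimizers lies in $\Delta(K_0)$ and has value at most $Q_0(y)$. It therefore equals $y$. □

**Lemma 2.** *Let $x_k\in\mathbb R^n$ and $E_k>0$. Let $\theta$ be a unit vector, and let $\sum_k|u_k|E_k=1$. Then some $u'$ with at most $n$ nonzero entries satisfies $\sum_k|u'_k|E_k=1$ and*

$$\sum_k|u'_k||x_k^\top\theta|\le\sum_k|u_k||x_k^\top\theta|,\qquad \Big\|\sum_ku'_kx_k\Big\|\le\Big\|\sum_ku_kx_k\Big\|+\sum_k|u_k||x_k^\top\theta|.$$

*Proof.* Fix the signs of the entries to be those of $u$, and treat their absolute values as nonnegative variables. Minimize $\sum_k|u'_k||x_k^\top\theta|$ subject to two requirements: the normalization holds, and $\sum_ku'_kx_k$ and $\sum_ku_kx_k$ have the same projection on $\theta^\perp$.

This is a feasible, bounded linear program with $n$ equality constraints. A basic optimal solution has at most $n$ nonzero entries and satisfies the first inequality. Splitting $\sum_ku'_kx_k$ along $\theta$ and $\theta^\perp$ gives the second. □

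*Proof of part 1.* Let $w$ be an inner solution with $\beta=\beta(w)\neq0$. Put $\theta=\beta/\|\beta\|$, and take $u$ from Lemma 1(a).

Suppose first that $u=0$. Then $|f_k^\top\beta|\le\sigma E_k$ for every $k$. Since $\kappa>0$, we can write $\theta=\sum_{k\le r}b_kf_k$, and (6) gives $\sum_k|b_k|E_k\le1/\kappa$. Hence $\|\beta\|=\theta^\top\beta\le\sigma/\kappa$.

Otherwise, rescale $v$ so that $\sum_k|u_k|E_k=1$, and put $\bar f=\sum_ku_kf_k$. By Lemma 2,

$$\kappa\le\|\bar f\|+\sum_k|u_k||f_k^\top\theta|. \tag{9}$$

By Assumption 1, some $w'\in\Delta$ has $\bar f^\top\beta(w')=-\varrho\|\bar f\|$. Multiplying the inequality in Lemma 1(a) by $w'$ gives

$$-\varrho\|\bar f\|+\sigma\ \ge\ \lambda\ \ge\ \|\beta\|\sum_k|u_k||f_k^\top\theta|-\sigma.$$

Together with (9), this yields $\kappa\min\{\varrho,\|\beta\|\}\le2\sigma$.

*Proof of part 2.* Let $u$ attain (6), and let $S$ be a set of $r$ indices that contains its support. Solve $f_k^\top b=\sigma E_k\operatorname{sign}(u_k)$, $k\in S$, for $b\in\mathbb R^r$. Then $\sigma=(\sum_ku_kf_k)^\top b\le\kappa\|b\|$.

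Put $a=\min\{1,\varrho/\|b\|\}$ and $e_k=-aE_k\operatorname{sign}(u_k)\mathbf 1$. The equations $z_k^\top w=0$, $k\in S$, now say that $\beta(w)=ab$. They have a solution in $\Delta$ by Assumption 1, and hence one in $\mathcal W$ by Lemma 1(b). Finally, $\|ab\|\ge\min\{\sigma/\kappa,\varrho\}$. □

## B Proof of Theorem 2

The next lemma finds nearly dependent covariates with prescribed noise. The constants implied by $O(\eta)$ depend on neither $\eta$ nor $T_0$.

**Lemma 3.** *Suppose that Assumption 2 holds. Fix an orthonormal basis $\theta_1,\dots,\theta_{r-1},\theta$ of $\mathbb R^r$, an integer $\ell\ge1$, vectors $g_1,\dots,g_\ell\in\mathbb R^p$, a number $\xi\in\{0,1\}$, and a sufficiently small $\eta>0$. Let $\nu\to0$ be a positive sequence with $q^{r-1+\ell}\nu^\ell\to\infty$. With high probability there are $r-1+\ell$ valid covariates, relabeled $1,\dots,r-1+\ell$, such that*

$$f_i=\theta_i+O(\eta),\qquad e_i=O(\eta)\qquad(i<r),$$

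*and, modulo the span of $z_1,\dots,z_{r-1}$,*

$$z_{r-1+i}\equiv\nu\,(\xi+O(\eta))\,M\theta+\sigma\,(g_i+O(\eta))\qquad(1\le i\le\ell). \tag{10}$$

*Proof.* Let $n=r-1+\ell$ and $\Theta=[\theta_1,\dots,\theta_{r-1}]$. Write $f_k=\alpha_k\theta+\Theta\psi_k$.

Choose $\psi^0_1,\dots,\psi^0_n\in\mathbb R^{r-1}$ such that $\psi_i^0=\iota_i$ for $i<r$ and any $r-1$ of them are linearly independent. Put $(\xi^0_i,e^0_i)=(0,0)$ for $i<r$, and $(\xi_i^0,e_i^0)=(\xi,g_{i-r+1})$ for $i\ge r$. When $r=1$, the vectors $\psi_k$, and $b$ below, are absent.

Form $n$ disjoint blocks of $\lfloor q/n\rfloor$ covariates, and consider tuples with one member from each block. Call a tuple *good* if there is a $b\in\mathbb R^{r-1}$ with $\|b\|\le\eta$ such that, for every $i$, its $i$-th member satisfies

$$\|\psi_i-\psi_i^0\|\le\eta,\qquad\|e_i-e_i^0\|\le\eta,\qquad|\alpha_i-b^\top\psi_i-\nu\xi_i^0|\le\eta\nu. \tag{11}$$

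*A good tuple has the stated properties.* We have $f_i=(\Theta+\theta b^\top)\psi_i+\nu\xi_i\theta$ with $|\xi_i-\xi^0_i|\le\eta$. This gives the claim for $i<r$. For $i\ge r$, write $\psi_i=\sum_{j<r}x_j\psi_j$, where the $x_j$ are bounded. Then

$$z_i-\sum_{j<r}x_jz_j=\nu\Big(\xi_i-\sum_{j<r}x_j\xi_j\Big)M\theta+\sigma\Big(e_i-\sum_{j<r}x_je_j\Big),$$

which is (10).

*A good tuple exists.* In this part, constants may depend on $\eta$. A given tuple is good with probability at least $c\nu^\ell$. Indeed, for admissible $\psi_i$, the vectors $(b^\top\psi_i)_{i<r}$ with $\|b\|\le\eta$ fill a set of volume at least $c$. Each of the other $\ell$ numbers $\alpha_i$ may then range over an interval of length $2\eta\nu$, and the density is bounded below on this bounded region.

Given any $j$ of its members, the tuple is good with conditional probability at most $C\nu^{\,n-\max\{j,r-1\}}$. To see this, condition on further members until at least $r-1$ are known. By (11), they determine $b$ within $C\nu$. Given $\psi_i$, each remaining $\alpha_i$ is then confined to an interval of length $C\nu$.

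Let $N$ be the number of good tuples. Disjoint tuples are independent. Grouping the other pairs by the number $j$ of shared members gives

$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le C\sum_{j=1}^nq^{-j}\nu^{-\max\{j-r+1,\,0\}}.$$

The terms with $j<r$ vanish because $q\to\infty$. For $r\le j\le n$, we have $j-r+1\le j\ell/n$, so $q^j\nu^{j-r+1}\ge(q^n\nu^\ell)^{j/n}\to\infty$. Chebyshev's inequality gives $P(N>0)\to1$. □

*Upper bound in Theorem 2.* Take $E_k=\|e_k\|_\infty$, and suppose that $\kappa\le x$. The minimizer in (6) has an entry with $|u_k|E_k\ge1/r$. So $f_k$ is within $rxE_k$ of the span of $r-1$ other vectors $f_i$.

Condition on these vectors and choose a unit vector $\theta$ orthogonal to them. The density bound gives $P(|f_k^\top\theta|\le rx\|e_k\|_\infty)\le Cx$. A union bound yields $P(\kappa\le x)\le Cq^rx$, so

$$\sigma/\kappa=O_p(\sigma q^r). \tag{12}$$

Since $B\le\|M\|$, Theorem 1 gives $B=O_p(\min\{1,\sigma q^r\})$.

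*Lower bound in Theorem 2.* Let $\rho$ be any sequence with

$$\sigma=o(\rho),\qquad\rho=o(\min\{1,\sigma q^r\}). \tag{13}$$

Fix a unit vector $\theta$. Apply Lemma 3 with $\ell=1$, $\xi=1$, $g_1=-\mathbf 1$ and $\nu=\sigma/\rho$. For $w\in\Delta$, exact balance of the $r$ resulting covariates reads

$$(\theta_i+O(\eta))^\top\beta(w)=O(\eta\sigma)\quad(i<r),\qquad(1+O(\eta))\,\theta^\top\beta(w)=\rho\,(1+O(\eta)).$$

This system has the form $K^\top w=0$ with $K=M[\Theta,\theta]+O(\eta+\rho)$. By Lemma 1(c) it has a solution in $\Delta$, and by Lemma 1(b) it has one in $\mathcal W$. Thus, with high probability,

$$\text{some }w\in\mathcal W\text{ has }\beta(w)=\rho\,(\theta+O(\eta)). \tag{14}$$

In particular, $P(B\ge\rho/2)\to1$. Because $q\to\infty$, any sequence that is $o(\min\{1,\sigma q^r\})$ can be enlarged to one that satisfies (13). Hence $\min\{1,\sigma q^r\}/B=O_p(1)$. □

## C Proof of Theorem 3

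### C.1 The exceptional set

We require two properties of $(M,A)$.

**(G1)** Any $\min\{p,1+r+s\}$ rows of $G=[\mathbf 1,M,A]$ are linearly independent.

**(G2)** The map $\mathcal P$ is continuous at $(M,A)$ in Hausdorff distance.

Property (G1) fails only on the zero set of a nonzero polynomial.

For (G2), fix $y\in\mathbb Q^p$. The function $(M,A)\mapsto\operatorname{dist}(y,\mathcal P(M,A))$ is defined by a first-order formula in polynomial inequalities, so it is semialgebraic by the Tarski–Seidenberg theorem. By cell decomposition, a semialgebraic function is continuous outside a set of lower dimension (van den Dries, 1998, Chapters 2 and 3).

Discard these null sets for all rational $y$. The distance functions are 1-Lipschitz in $y$, so at any remaining $(M,A)$ they are continuous uniformly over $y\in\Delta$. This is (G2).

### C.2 Every point of the limit set is approached

Since $\mathcal W_\infty$ is compact, it suffices to show that $\operatorname{dist}(y,\mathcal W)\to_p0$ for each $y$ in a dense subset of it. We use the following consequence of Assumption 2: the number of points $(f_k,e_k)$ in any fixed ball tends to infinity in probability. In each step, we first let $T_0\to\infty$ and then let $\eta\to0$.

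**Step 1: $y\in\mathcal W_0$.** Put $g_j=\iota_j-y_j\mathbf 1$ for $j\le p$, so that $\sum_j(g_j^\top w)^2=\|w-y\|^2$ on $\Delta$. Choose $r$ covariates with $(f,e)$ within $\eta$ of $(\iota_i,0)$, $i\le r$. Choose $p$ others within $\eta$ of $(0,g_j)$, $j\le p$.

Modulo the span of the first $r$ gap vectors, the other $p$ equal $\sigma(g_j+O(\eta))$. Balance the first $r$ exactly, and give the other $p$ weight $\sigma^{-2}$. The constraint matrix is $M+O(\eta)$. On the feasible set, the objective is $\|w-y\|^2+O(\eta)$. Lemma 1(b) and (c) give the claim.

**Step 2: $y\in\Delta_{r+s+\ell}\setminus\mathcal W_0$, where $\ell\ge1$ and $q^{r-1+\ell}\sigma^\ell\to\infty$.** Let $F$ be the support of $y$. Put $\theta=\beta(y)/\|\beta(y)\|$, and complete it to an orthonormal basis with the columns of $\Theta$.

By (G1), the space
$$\mathcal N=\{d\in\mathbb R^p:\operatorname{supp}d\subseteq F,\ G^\top d=0\}$$
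has dimension at most $\ell-1$. Let $d_2,\dots,d_\ell$ span it. Write $\mathbf 1_{F^c}$ for the indicator vector of the donors outside $F$, and put

$$\mu=1+\|\beta(y)\|^2+\|A^\top y\|^2,$$
$$g_1=\mu(\mathbf 1+\mathbf 1_{F^c})-M\beta(y)-AA^\top y,\qquad g_i=d_i-(d_i^\top y)\mathbf 1\quad(2\le i\le\ell).$$

Then $g_1^\top y=1$, and $g_i^\top y=0$ for $i\ge2$. Consider the quadratic form

$$Q_0(w)=(\theta^\top M^\top w)^2+\|A^\top w\|^2+\sum_{i\le\ell}(g_i^\top w)^2.$$

Its gradient at $y$ is $2\mu(\mathbf 1+\mathbf 1_{F^c})$. Hence, for $w=y+d\in\Delta$,

$$Q_0(w)-Q_0(y)=2\mu\sum_{j\notin F}w_j+Q_0(d)\ge0.$$

Suppose that equality holds and that $\Theta^\top M^\top w=0$. Then $d\in\mathcal N$ and $d_i^\top d=g_i^\top d=0$ for all $i\ge2$, so $d=0$. Thus $y$ is the unique minimizer of $Q_0$ on $\Delta(M\Theta)$.

Now apply Lemma 3 with these $g_i$, with $\xi=0$ and with $\nu=\sigma$. Set up the constrained problem of Lemma 1(b) as follows.

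- Balance the first $r-1$ covariates exactly.
- Give the other $\ell$ weight $\sigma^{-2}$.
- Give weight one to each invalid predictor, and to one further covariate with $(f,e)$ within $\eta$ of $(\theta,0)$.
- Give all remaining covariates weight zero.

The constraint matrix is $M\Theta+O(\eta)$. By (10), the objective agrees on the feasible set with a quadratic form $Q_0+O(\eta)+o_p(1)$. Lemma 1(b) and (c) give the claim.

**Step 3: $y\notin\mathcal W_0$ is a minimizer in (7) for some $Q$ and $v$.** We first show that $y$ is the only minimizer. The minimum value $\lambda$ is positive. By strict convexity, all minimizers share the value of $G^\top w$. They therefore share the half-gradient
$$MQM^\top y+\sum_iv_i(A_i^\top y)A_i.$$
They are all supported on the set $F$ of coordinates where this vector equals $\lambda$.

The submatrix $G_F$ of rows in $F$ thus has a nonzero null vector. By (G1), $|F|\le r+s$ and these rows are linearly independent. So $G^\top w$ determines $w$, and the minimizer is unique.

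Write $Q=\sum_{i\le r}b_ib_i^\top$. Give weight one to $r$ covariates with $(f,e)$ within $\eta$ of $(b_i,0)$, and weights $v_i$ to the invalid predictors. Lemma 1(b) and (c), with no constraints, give the claim.

**The three cases.** Steps 1 and 3 cover part 1. In part 3 we have $\sigma q\to\infty$, so Step 2 applies for every $\ell$; with Step 1 it covers $\Delta$.

In part 2 we have $q=\sigma^{-\gamma+o(1)}$. Put $\ell=h-r-s$. Since $\gamma>1/r$, we have $\ell\ge1$. By (8), $r+\ell-1<(r-1)/(1-\gamma)<r+\ell$, which is equivalent to

$$\gamma(r-1+\ell)>\ell,\qquad\gamma(r+\ell)<\ell+1. \tag{15}$$

By the first inequality, Step 2 applies. With Step 1 it covers $\mathcal W_0\cup\Delta_h$.

### C.3 No other point is approached in part 1

By Lemma 1(c), a weight vector with $\|\beta(w)\|\le\varepsilon$ is within $4\varepsilon/\varrho$ of $\mathcal W_0$. So here and in Section C.4 we fix $\varepsilon>0$ and consider inner solutions $w$ with $\|\beta\|>\varepsilon$, where $\beta=\beta(w)$. Take $u$ and $\lambda$ from Lemma 1(a), and put

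$$\theta=\beta/\|\beta\|,\qquad\bar f=\sum_{k\le q}u_kf_k,\qquad\bar e=\sum_{k\le q}u_ke_k.$$

For $q\ge p$, the valid gap vectors span $\mathbb R^p$ almost surely. Hence $(u_1,\dots,u_q)\ne0$.

Rescale $v$ so that $\sum_{k\le q}|u_k|E_k=1$, where $E_k=\|e_k\|_\infty$. Then

$$\|\beta\|\sum_{k\le q}|u_k||f_k^\top\theta|\le\sum_{k\le q}u_kz_k^\top w+\sigma\le\|\bar f\|\|\beta\|+2\sigma.$$

By (9), $\kappa\le2\|\bar f\|+2\sigma/\varepsilon$. In part 1, (12) gives $\sigma/\kappa\to_p0$. So, with high probability, $\|\bar f\|\ge\kappa/4$ for all such $w$.

We now absorb the noise into the loadings. Define

$$\widetilde M=M+\sigma\,\bar e\bar f^\top/\|\bar f\|^2,\qquad\widetilde\beta=\widetilde M^\top w.$$

Then $\|\widetilde M-M\|\le4\sqrt p\,\sigma/\kappa$ and $\widetilde M\bar f=\sum_{k\le q}u_kz_k$. It follows that $\bar f^\top\widetilde\beta=\sum_{k\le q}|u_k||z_k^\top w|>0$. The matrix

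$$Q=\frac{\bar f\bar f^\top}{\bar f^\top\widetilde\beta}+I-\frac{\widetilde\beta\widetilde\beta^\top}{\|\widetilde\beta\|^2}$$

is therefore positive definite, and $Q\widetilde\beta=\bar f$.

Consider the objective in (7) with $(\widetilde M,\widehat A)$, this $Q$, and the original weights on the invalid predictors. At $w$ it has the same gradient as the objective in (4). By convexity, $w\in\mathcal P(\widetilde M,\widehat A)$.

Since $(\widetilde M,\widehat A)\to_p(M,A)$ uniformly over these $w$, (G2) shows that their largest distance from $\mathcal P(M,A)$ tends to zero in probability. This completes part 1.

### C.4 No other point is approached in part 2

Let $\ell=h-r-s$, and let $R=\log^2(1/\sigma)$. Since $q\le1/\sigma$ eventually, Assumptions 2 and 3 give, with high probability,

$$\max_{k\le q}\|(f_k,e_k)\|\le R,\qquad\|\widehat A-A\|\le\sigma R.$$

We work on this event. Suppose that an inner solution $w$ has $\|\beta\|>\varepsilon$ and support $F$ with $|F|\ge h+1$. There are finitely many sets $F$, so we may fix one. We show that such a solution exists with vanishing probability.

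**Step 1: the solution forces a near-dependence.** Rescale $v$ so that $\sum_{k\le q}|u_k|=1$. Let $u_A$ collect the entries of $u$ for the invalid predictors. By Lemma 1(a),

$$M\bar f+\sigma\bar e+\widehat Au_A=\lambda\mathbf 1\quad\text{on the coordinates in }F. \tag{16}$$

By (G1), $G_F$ has full column rank. So the smallest singular value of $[\mathbf 1,M,\widehat A]_F$ is bounded away from zero. Since $\|\bar e\|\le R$, we obtain

$$\lambda+\|\bar f\|+\|u_A\|\le C\sigma R.$$

The definition of $\lambda$ then gives $\sum_{k\le q}|u_k||f_k^\top\theta|\le C\sigma R/\varepsilon$.

Because $|F|\ge1+r+s+\ell$, there is a fixed $p\times\ell$ matrix $N$ with orthonormal columns, supported on $F$, such that $N^\top G=0$. Multiplying (16) by $N^\top$ gives $\sigma N^\top\bar e=-N^\top(\widehat A-A)u_A$. Hence $\|N^\top\bar e\|\le C\sigma R^2$.

Put $n=r+\ell$ and $x_k=(f_k,N^\top e_k)\in\mathbb R^n$. With $\nu=C\sigma R^2$, where $C$ now depends on $\varepsilon$, we have shown that

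$$\Big\|\sum_{k\le q}u_kx_k\Big\|\le\nu,\qquad\sum_{k\le q}|u_k||f_k^\top\theta|\le\nu. \tag{17}$$

**Step 2: the near-dependence is unlikely.** Apply Lemma 2 in $\mathbb R^n$, with direction $(\theta,0)$ and all $E_k=1$. We may then assume that $u$ is supported on $n$ indices, at the cost of doubling $\nu$. Divide $u$ by its entry of largest absolute value, which is at least $1/n$. After relabeling, $u_1=1$ and $|u_2|,\dots,|u_n|\le1$.

Let $\zeta=\nu/R$. Round each of $u_2,\dots,u_n$ to a multiple $i_k\zeta$ with $|i_k|\le1/\zeta$. Round $\theta$ to a $\zeta$-net of the unit sphere with at most $C\zeta^{1-r}$ points. Since $\|x_k\|\le R$, (17) implies, for the rounded values,

$$\Big\|x_1+\zeta\sum_{k=2}^ni_kx_k\Big\|\le C\nu,\qquad|i_k|\,|f_k^\top\theta|\le CR\quad(2\le k\le n). \tag{18}$$

Now fix the $n$ indices, the integers $i_k$ and the net point. By Assumption 2, both $x_k$ and $f_k^\top\theta$ have uniformly bounded densities. So the condition on $f_k$ in (18) has probability at most $CR/(1+|i_k|)$. Given $x_2,\dots,x_n$, the condition on $x_1$ has probability at most $C\nu^n$.

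Summing over all choices, the probability that (18) occurs is at most

$$Cq^n\zeta^{1-r}\nu^n\Big(\sum_{|i|\le1/\zeta}\frac{CR}{1+|i|}\Big)^{n-1}\le Cq^{r+\ell}\sigma^{\ell+1}\log^C(1/\sigma).$$

This tends to zero by the second inequality in (15).

Thus, with high probability, every inner solution with $\|\beta(w)\|>\varepsilon$ lies in $\Delta_h$. Since $\Delta_h$ is closed, the same holds for all such $w\in\mathcal W$. This completes part 2. Part 3 needs no converse, because $\mathcal W\subseteq\Delta$. □

## D Proof of Corollary 1

1. By Assumption 4, $\widehat L\to_pL$ uniformly on $\Delta$. By Theorem 3, $\operatorname{dist}(\widehat w,\mathcal W_\infty)\to_p0$ and $L(\widehat w)\le\min_{\mathcal W_\infty}L+o_p(1)$. Compactness and the continuity of $L$ give the claim.

2. Here $\mathcal W_\infty=\mathcal W_0$. On this set $L(w)=w^\top\Omega w$, whose unique minimizer is $w^*$.

3. In both cases, Steps 1 and 2 of Section C.2 give $\operatorname{dist}(\bar w,\mathcal W)\to_p0$; in the second case, take $\ell=1$. So $L(\widehat w)\le L(\bar w)+o_p(1)$. Since $\bar w$ is the unique minimizer of $L$ on $\Delta$, we have $\widehat w\to_p\bar w$.

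4. When $p=r+1$, Assumption 1 implies that $d\mapsto M^\top d$ is a bijection from $\{d:\mathbf 1^\top d=0\}$ to $\mathbb R^r$. It also implies that $w^*$ is in the relative interior of $\Delta$. Hence $\|\widehat w-w^*\|\le CB$, and Theorem 2 gives the upper bound.

   For the lower bound, let $d$ be the positive multiple of $\bar w-w^*$ for which $\theta=M^\top d$ is a unit vector. By convexity, $\nabla L(w^*)^\top d<0$. Let $\rho$ satisfy (13). By (14), with high probability $\mathcal W$ contains a point $w=w^*+\rho(d+O(\eta))$.

   The coefficients of the quadratic form $\widehat L$ converge to those of $L$. So for small fixed $\eta$, with high probability,
   $$\widehat L(\widehat w)\le\widehat L(w)\le\widehat L(w^*)-c\rho.$$
   With high probability, $\widehat L$ is also $C$-Lipschitz on $\Delta$. Hence $\|\widehat w-w^*\|\ge c\rho/C$. This holds for every $\rho$ that satisfies (13), which gives the lower bound as in Appendix B. □

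## E Proof of Theorem 4

Slabs form a Vapnik–Chervonenkis class. By the uniform law of large numbers and the density bound, there are constants $c_1,K>0$ for which the following holds with high probability. For every unit vector $\theta$, at most $\delta q/4$ valid covariates satisfy

$$|f_k^\top\theta|\le c_1\quad\text{or}\quad\|(f_k,e_k)\|>K. \tag{19}$$

We work on this event. Let $m=\lceil(q+s)/2\rceil$. For large $q$, we have $m\le(1-\delta/4)q$ and $m-s\ge\delta q/2$.

*Some set of size $r$ fits well.* With high probability there is a set $S_0$ of $r$ valid covariates with $(f,e)$ within $1/(2\sqrt r)$ of $(\iota_i,0)$, $i\le r$. Expressing $f_k$ in this basis shows that each valid $z_k$ is within $C\sigma\|(f_k,e_k)\|$ of the span of their gap vectors. At least $m$ valid covariates have $\|(f_k,e_k)\|\le K$. Hence $D(S_0)\le C\sigma$, and $\widehat r\le r$ for large $T_0$.

*Every set that fits well spans the loadings.* Let $S$ be any set of predictors. Let $P_S$ be the orthogonal projection on the span of its gap vectors, and let $d$ be a unit vector with $P_Sd=0$ and $M^\top d\ne0$.

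At least $m-s\ge\delta q/2$ valid covariates satisfy $|z_k^\top d|\le D(S)$. One of them satisfies neither condition in (19) for $\theta=M^\top d/\|M^\top d\|$. For that covariate, $c_1\|M^\top d\|\le D(S)+K\sigma$. Therefore

$$\|(I-P_S)M\|\le C\,(D(S)+\sigma). \tag{20}$$

If $|S|<r$, the left side of (20) is at least the $r$-th singular value of $M$, which is positive. So $D(S)>T_0^{-1/4}$ for large $T_0$. It follows that $\widehat r=r$ and $D(\widehat S)\le C\sigma$.

*The second stage.* By (20), $\widehat M=P_{\widehat S}M$ satisfies $\|\widehat M-M\|\le C\sigma$. So $\widehat M$ has rank $r$, and its columns span the same space as the selected gap vectors. Exact balance of the selected predictors is therefore equivalent to $\widehat M^\top w=0$.

By Lemma 1(c), exact balance is feasible, so $\mathcal W^{\rm Post}=\Delta(\widehat M)$. Applying the distance bound of that lemma to both $\widehat M$ and $M$ shows that this set is within Hausdorff distance $C\sigma$ of $\Delta(M)=\mathcal W_0$. The bias bound follows. The convergence of $\widehat w^{\rm Post}$ follows as in parts 1 and 2 of Appendix D. □
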